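# A short convergence proof for the kinetic model of genetic algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** For large populations, a genetic algorithm can be described by a time-discrete kinetic equation. A theorem of Borghi and Pareschi states that, under sufficiently strong Boltzmann selection, the mean of the solution approaches the global minimizer exponentially fast until a prescribed accuracy is reached. We give a short, self-contained proof based on one observation: the survivors of the initial generation supply all the mass that is needed near the minimizer. No moment estimates and no Gaussian computations are required. The proof gives the stated rate and, whenever the stated time horizon allows at least one iteration, the stated horizon. It applies to any centered mutation and to any continuous objective with a unique minimizer and at least linear growth.

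## 1 Introduction

Genetic algorithms (GA) search for the minimum of a function by applying selection, crossover and mutation to a population of trial points [11]. Like many metaheuristics, they are easier to implement than to analyze. Statistical physics suggests replacing a large population by the law of one typical individual. For Consensus-Based Optimization (CBO) [12], this approach has led to global convergence results for non-convex objectives [6, 10].

Borghi and Pareschi [5] introduced a kinetic model of this kind for GA. Their main result, [5, Theorem 4.1], concerns the convergence of its mean under Boltzmann selection. The model is reviewed and extended to elitist strategies in [2], and it is derived from the particle system, for Lipschitz fitness bounded above and away from zero, in [1]. Related convergence results are available for a time-continuous model without crossover [4] and for particle swarm optimization [3].

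Most of the proof in [5] goes into showing that enough mass stays near the minimizer. Second moments are propagated with an estimate from [6] and a discrete Grönwall argument. They confine first the population, and then the selected parents, to a large ball. The Gaussian mutation then carries some offspring from this ball to the minimizer. Finally, the mass and moment bounds are inserted into the quantitative Laplace principle of [10].

In this work we show that this chain of estimates can be omitted. If a fraction $\tau$ of the population is replaced at each step, then a fraction $(1-\tau)^k$ of the initial generation survives $k$ steps. Under perfect selection, the error of the mean would contract by the same factor. The survivors therefore cannot become scarce before the target accuracy is reached. It remains to apply a Laplace estimate, which we obtain without moments from Jensen's inequality.

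Both tools are classical. Discarding the gain term is the usual first step towards lower bounds for the Boltzmann equation, see for instance [13], and our use of Jensen's inequality is an elementary case of the Gibbs variational principle [7]. The recursion for the mean is taken from [5], and the plan of combining a mass bound with a Laplace estimate comes from [10]. Other recent forms of that estimate can be found in [9, Lemma 3.3] and [8, Lemma 9]. Our contribution is to show that these tools suffice for the whole theorem, including the case $\tau=1$. None of the cited results is used in the proofs.

Section 2 recalls the model, and Section 3 contains the theorem and its complete proof. Section 4, which is not needed for that proof, gives two short extensions. We conclude in Section 5.

## 2 The kinetic description of genetic algorithms

Let $\mathcal E:\mathbb R^d\to\mathbb R$ be a continuous objective with global minimizer $x^\star$. We write $\mathcal P_1(\mathbb R^d)$ for the probability measures with finite first moment and $m[f]:=\int x\,df(x)$ for the mean. For measures, $f\ge g$ means that $f(A)\ge g(A)$ for all Borel sets $A$.

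Given a population $f\in\mathcal P_1(\mathbb R^d)$, Boltzmann selection with parameter $\alpha>0$ draws two independent parents $X,X_*$ from
$$
d\eta^\alpha[f](x):=\frac{e^{-\alpha\mathcal E(x)}}{Z^\alpha[f]}\,df(x),\qquad Z^\alpha[f]:=\int e^{-\alpha\mathcal E}\,df .
$$
Crossover and mutation produce the offspring
$$
X'=(1-\gamma)\odot X+\gamma\odot X_*+\sigma\xi .
$$
Here $\odot$ is the component-wise product, $\gamma\in[0,1]^d$ and $\sigma\ge0$. The vector $\xi$ is independent of the parents, and its law $\mu\in\mathcal P_1(\mathbb R^d)$ has mean zero. The theorem in [5] takes $\sigma>0$ and $\mu=\mathcal N(0,I_d)$.

Let $Q[f]$ be the law of $X'$. At each step, an individual is replaced by an offspring with probability $\tau\in(0,1]$, so its law evolves by
$$
f_{(k+1)}=(1-\tau)f_{(k)}+\tau\,Q[f_{(k)}]. \tag{2.1}
$$
This is equation (2.14) of [5] with Boltzmann selection. Since $e^{-\alpha\mathcal E}$ is positive and bounded, the iteration is well defined in $\mathcal P_1(\mathbb R^d)$.

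Both parents have mean $m^\alpha[f]:=m[\eta^\alpha[f]]$ and the mutation is centered. Hence $m[Q[f]]=m^\alpha[f]$, and
$$
m[f_{(k+1)}]=(1-\tau)\,m[f_{(k)}]+\tau\,m^\alpha[f_{(k)}]. \tag{2.2}
$$

## 3 Convergence analysis

We study the error
$$
\Delta_k:=|m[f_{(k)}]-x^\star|
$$
under the following hypotheses.

**Assumption 3.1.** The objective $\mathcal E$ is continuous, and

1. (uniqueness) $x^\star$ is its only global minimizer;
2. (growth) there are $c_l,R_l>0$ such that $\mathcal E(x)-\mathcal E(x^\star)\ge c_l|x|$ for $|x|>R_l$.

These conditions are weaker than [5, Assumption 4.1], which requires quadratic growth. The local Lipschitz bound, the upper growth bound and the inverse continuity condition imposed there are not needed.

**Theorem 3.1.** *Suppose that Assumption 3.1 holds, and let $f_{(k)}$ solve (2.1) with $f_{(0)}\in\mathcal P_1(\mathbb R^d)$ and $x^\star\in\operatorname{supp}f_{(0)}$. Given $\epsilon>0$, set*
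$$
T^\star:=\log\frac{2\Delta_0}{\epsilon}.
$$
*There is $\alpha_0>0$, depending only on $\mathcal E,f_{(0)},\tau,\epsilon$, such that for every $\alpha\ge\alpha_0$*
$$
\min_{k:\ k\tau\le\max\{T^\star,\tau\}}\Delta_k\le\epsilon . \tag{3.1}
$$
*Moreover, up to and including the first step at which $\Delta_k\le\epsilon$,*
$$
\Delta_k\le e^{-k\tau}\Delta_0 . \tag{3.2}
$$

The proof has two steps. By (2.2), it is enough to keep $m^\alpha[f_{(k)}]$ close to $x^\star$. In Section 3.1 we bound $f_{(k)}$ from below, independently of $\alpha$, for as many iterations as are needed. In Section 3.2 we show that such a bound controls $m^\alpha[f_{(k)}]$ for large $\alpha$.

**Remark 3.1.** We compare the statement with the October 2023 version of [5].

- The minimum in [5] is over $k\tau\le T^\star$, which is exactly (3.1) when $T^\star\ge\tau$. When $T^\star<\tau$, that window contains at most $k=0$. Then either $\Delta_0\le\epsilon$ and the accuracy holds from the start, or the printed claim fails. The latter happens for $\mathcal E(x)=x^2$, $f_{(0)}=\mathrm{Unif}[-1,3]$, $\tau=1$ and $\epsilon=4/5$, where $\Delta_0=1$ and $T^\star=\log(5/2)<1$. Allowing one iteration, as in (3.1), is the smallest possible correction.
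- The rate (3.2) is the one stated in [5]. The proof given there ends with the weaker factor $e^{-k\tau/2}$.

### 3.1 Mass carried by the survivors

**Lemma 3.1.** *Suppose that $\Delta_0>\epsilon$, and let $K\ge1$ be the smallest integer with $(1-\tau)^K\Delta_0<\epsilon$. Then $K\tau\le\max\{T^\star,\tau\}$ and, for every $\alpha>0$,*
$$
f_{(k)}\ge\frac{\epsilon}{\Delta_0}\,f_{(0)}\qquad\text{for }0\le k<K. \tag{3.3}
$$

*Proof.* Both claims are clear if $K=1$, so let $K\ge2$, which forces $\tau<1$. By minimality of $K$, we have $(1-\tau)^k\ge\epsilon/\Delta_0$ for $k<K$. Dropping the last term in (2.1) gives $f_{(k)}\ge(1-\tau)^kf_{(0)}$, and (3.3) follows. Since $\log2\ge1/2$ and $-\log(1-\tau)\ge\tau+\tau^2/2$, we also have
$$
T^\star\ge\log2-(K-1)\log(1-\tau)\ge(K-1)\tau+\frac{1+\tau^2}{2}\ge K\tau. \qquad\square
$$

### 3.2 A Laplace estimate and proof of Theorem 3.1

**Lemma 3.2.** *Under Assumption 3.1, for every $\delta>0$ there are $a>0$ and an open neighborhood $U$ of $x^\star$ such that*
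$$
|m^\alpha[f]-x^\star|\le\int|x-x^\star|\,d\eta^\alpha[f](x)\le\frac\delta2+\frac1{a\alpha}\log\frac1{f(U)} \tag{3.4}
$$
*for all $\alpha>0$ and all $f\in\mathcal P_1(\mathbb R^d)$ with $f(U)>0$.*

*Proof.* The first inequality is the triangle inequality. Adding a constant to $\mathcal E$ does not change $\eta^\alpha[f]$, so we may assume $\mathcal E(x^\star)=0$.

On the closed set $\{|x-x^\star|\ge\delta/4\}$, the ratio $\mathcal E(x)/|x-x^\star|$ is continuous and positive, and its lower limit at infinity is at least $c_l$. It is therefore bounded below by some $a>0$, so that
$$
|x-x^\star|\le\frac\delta4+\frac{\mathcal E(x)}a\qquad\text{for all }x\in\mathbb R^d. \tag{3.5}
$$
Let $U:=\{\mathcal E<a\delta/4\}$. By Jensen's inequality,
$$
\exp\Big(\alpha\int\mathcal E\,d\eta^\alpha[f]\Big)\le\int e^{\alpha\mathcal E}\,d\eta^\alpha[f]=\frac1{Z^\alpha[f]}\le\frac{e^{\alpha a\delta/4}}{f(U)} .
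$$
Thus $\int\mathcal E\,d\eta^\alpha[f]\le a\delta/4+\alpha^{-1}\log(1/f(U))$, and integrating (3.5) against $\eta^\alpha[f]$ gives (3.4). $\square$

*Proof of Theorem 3.1.* If $\Delta_0\le\epsilon$, both claims hold at $k=0$. Otherwise, let $K$ be as in Lemma 3.1. Since $(1-\tau)^K\Delta_0<\epsilon$ and $0\le1-\tau<e^{-\tau}$, we can fix $\delta>0$ so small that
$$
(1-\tau)^K\Delta_0+\delta\le\epsilon,\qquad (1-\tau)^k\Delta_0+\delta\le e^{-k\tau}\Delta_0\quad\text{for }1\le k\le K. \tag{3.6}
$$
Take $a$ and $U$ from Lemma 3.2. We have $f_{(0)}(U)>0$ because $x^\star\in\operatorname{supp}f_{(0)}$, and we set
$$
\alpha_0:=\frac2{a\delta}\log\frac{\Delta_0}{\epsilon\,f_{(0)}(U)} .
$$
For $\alpha\ge\alpha_0$ and $k<K$, the bounds (3.3) and (3.4) give $|m^\alpha[f_{(k)}]-x^\star|\le\delta$. By (2.2), it follows that $\Delta_{k+1}\le(1-\tau)\Delta_k+\tau\delta$, and so
$$
\Delta_k\le(1-\tau)^k\Delta_0+\delta \tag{3.7}
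$$
for $1\le k\le K$. In view of (3.6), this proves (3.2) for all $k\le K$, as well as $\Delta_K\le\epsilon$. Since $K\tau\le\max\{T^\star,\tau\}$, we obtain (3.1). $\square$

## 4 Two extensions

### 4.1 Gaussian mutation and large times

Mutation played no role in reaching the accuracy $\epsilon$. When it is Gaussian, it guarantees that this accuracy is kept at all later times. The proof is a bootstrap of the kind used for particle swarms in [3].

**Proposition 4.1.** *In the setting of Theorem 3.1, let $\sigma>0$ and $\mu=\mathcal N(0,I_d)$. For every $\delta>0$ there is $\alpha_1$, independent of $\tau$ and $\gamma$, such that (3.7) holds for all $k\ge1$ and all $\alpha\ge\alpha_1$.*

*Proof.* Take $a$ and $U$ from Lemma 3.2. The set $U$ contains a ball, and the Gaussian density is bounded away from zero on bounded sets. Hence
$$
p:=\inf_{|y-x^\star|\le4\delta}\mathbb P(y+\sigma\xi\in U)>0 .
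$$
Let $b:=\min\{f_{(0)}(U),p/2\}$ and $\alpha\ge\alpha_1:=2(a\delta)^{-1}\log(1/b)$.

Suppose that $f_{(k)}(U)\ge b$, as is the case for $k=0$. By (3.4), each parent has expected distance at most $\delta$ from $x^\star$. The point $Y=(1-\gamma)\odot X+\gamma\odot X_*$ then satisfies $\mathbb E|Y-x^\star|\le2\delta$, and Markov's inequality gives $\mathbb P(|Y-x^\star|\le4\delta)\ge1/2$. Therefore $Q[f_{(k)}](U)\ge p/2\ge b$, and $f_{(k+1)}(U)\ge b$ by (2.1).

By induction and (3.4), $|m^\alpha[f_{(k)}]-x^\star|\le\delta$ for every $k$, and (3.7) follows as before. $\square$

In particular, if $\Delta_0>\epsilon$, the choice (3.6) of $\delta$ gives $\Delta_k\le\max\{e^{-k\tau}\Delta_0,\epsilon\}$ for all $k\ge0$.

### 4.2 The time-continuous model with elitism

It is conjectured in [2, Section 3.4] that the analysis of [5] extends to the Boltzmann-type equation
$$
\partial_tf_t=G[f_t]-f_t,\qquad G[f]:=\nu\,Q[f]+(1-\nu)\,\eta^\alpha[f],\qquad\nu\in[0,1],
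$$
where the second term of $G$ describes the elite. We consider any solution in $\mathcal P_1(\mathbb R^d)$ of its integral form
$$
f_t=e^{-t}f_{(0)}+\int_0^te^{-(t-s)}G[f_s]\,ds . \tag{4.1}
$$

**Proposition 4.2.** *Let $\mathcal E$, $f_{(0)}$ and $T^\star$ be as in Theorem 3.1, with $\Delta_0>\epsilon$. For all sufficiently large $\alpha$, every solution of (4.1) satisfies*
$$
|m[f_t]-x^\star|\le e^{-t}\Delta_0+\epsilon/2\qquad\text{for }0\le t\le T^\star .
$$
*In particular, $|m[f_{T^\star}]-x^\star|\le\epsilon$.*

*Proof.* Apply Lemma 3.2 with $\delta=\epsilon/2$. By (4.1), $f_s(U)\ge e^{-T^\star}f_{(0)}(U)>0$ for $s\le T^\star$. Hence $|m^\alpha[f_s]-x^\star|\le\epsilon/2$ on $[0,T^\star]$ once $\alpha$ is large. Since $m[G[f_s]]=m^\alpha[f_s]$, integrating $x-x^\star$ against (4.1) gives the claim. $\square$

## 5 Conclusions

The convergence theorem for the kinetic GA model follows from the bound $f_{(k)}\ge(1-\tau)^kf_{(0)}$, Jensen's inequality and the recursion for the mean. The selection strength that this argument requires does not depend on the crossover vector or on the mutation.

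The proof also shows that the theorem is driven by selection and by the hypothesis $x^\star\in\operatorname{supp}f_{(0)}$, since it remains true for $\sigma=0$. This is a feature of the kinetic limit. A finite initial population may contain no point near $x^\star$, and estimates for that regime have to account for exploration.
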